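\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\bits}[1]{\{0,1\}^{#1}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\San}{\mathsf{San}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{Unconditionally Secure Access Control Encryption\\ with Logarithmic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In access control encryption (ACE), all traffic passes through a sanitizer that learns nothing about it, yet turns every forbidden transmission into noise. Li and Chow gave an unconditionally secure scheme for a single transmission. For $L$-bit messages, a policy with edge set $E$, and statistical error $\epsilon$, its ciphertexts have about $2|E|(L+\log(|E|/\epsilon))$ bits. In the same model, for every policy with $s$ senders, we achieve $L+2\log s+\log(1/\epsilon)+O(1)$ bits before sanitization and $L+\log(L+\log s)+2\log(1/\epsilon)+O(1)$ bits after it. A variant with a longer sanitized ciphertext lowers the former to $L+\log(s/\epsilon)+O(1)$. For $\epsilon<1/20$, we prove that this last length is optimal up to an additive constant for every policy, and that the sanitized length of the first scheme is so whenever $s\le 2^L$. The sharp sanitized length uses non-explicit extractors, and polynomial-time versions lose a constant factor in its overhead. For a single sender-receiver pair, we also determine the whole region of asymptotic key and ciphertext rates.
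\end{abstract}

\section{Introduction}

An access control policy restricts writing as well as reading. Under the Bell--LaPadula policy~\cite{BL}, for instance, information may move up a hierarchy of clearance levels but never down. Ordinary encryption does not enforce this, because a dishonest sender can hide information in the choice of the ciphertext itself.

Access control encryption (ACE), due to Damg{\aa}rd, Haagh, and Orlandi~\cite{DHO}, routes every ciphertext through a \emph{sanitizer}, which transforms it and broadcasts the result. The \emph{no-read rule} hides the message and the identities of its endpoints from everyone else, including the sanitizer. The \emph{no-write rule} says that a coalition of writers (the \emph{leaker}) can convey nothing to a coalition of readers (the \emph{listener}) unless the policy connects them.

Li and Chow~\cite{LC} showed that both rules can be enforced, for a single transmission, against unbounded adversaries. Their ciphertext has a separate slot, more than twice as long as the message, for each edge of the policy graph $E$ on $n$ parties. They asked whether the factor $|E|$ can be lowered to $O(n)$ or even $O(1)$, and how the keys must scale with the message. We show that the factor can be removed entirely. The policy costs only an additive logarithmic number of bits, and this cost is unavoidable.

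\head{Technical Overview.}
The scheme of~\cite{LC} assigns to each edge three random matrices whose product is the identity. The sender, the sanitizer, and the receiver each apply one of them.

Our ciphertext consists of a short random \emph{token} and the message under a one-time pad. The sanitizer evaluates a random polynomial at the token and adds the value to the padded message. Each sender owns a token, and only its receivers can remove the value at that token. At any other token, the value is fresh noise. The sanitizer does not know which tokens have been issued, so one slot can serve all edges.

\head{Challenges.}
Three difficulties remain. First, a leaker holding the keys of both ends of an edge must not be able to steer the broadcast. We therefore let the receiver compute the value to be removed only from a short seed, which stays with the sanitizer until the broadcast. Second, the receivers of one sender must not be able to identify its token, even with the sanitizer's help. An independent offset on each edge prevents this. Third, the perfect no-read rule forces tokens to be independent, so they may collide, and a collision can expose the seed. We either make collisions unlikely or absorb them with a second polynomial.

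\head{Summary of Contribution.}
We use the one-transmission model of~\cite{LC} unchanged. Let $L$ be the message length in bits, $\epsilon$ the distance parameter of the no-write rule, and $s\le\min\{n,|E|\}$ the number of parties with an outgoing edge.
\begin{itemize}
\item For every policy, we give a scheme whose ciphertexts have $L+O(\log(sL/\epsilon))$ bits both before and after sanitization (Theorem~\ref{thm:general} and Corollary~\ref{cor:params}). This bound can be attained in polynomial time.
\item For $\epsilon<1/20$, we prove lower bounds for all schemes (Theorem~\ref{thm:lowerC}). They determine the least ciphertext length to within $7$ bits for every policy, and the least sanitized length to within $22$ bits when $s\le 2^L$. The two optima are reached by different parameter choices; see Table~\ref{tab}.
\item For a single pair and long messages, the optimal ratios of the sanitizer, sender, and receiver key lengths to $L$ are $2,1,1$, compared with at least $9,3,3$ in~\cite{LC}. They are attained together with ratio $1$ for both ciphertexts. We also find the optimal user key rates for all policies without opposite edges, and the optimal sanitizer key rate for the Bell--LaPadula policy (Corollary~\ref{cor:rates}).
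\end{itemize}

\begin{table}[ht]
\centering
\caption{Lengths in bits for $\epsilon<1/20$. Here $\ell=1+\lceil \log s/\log(1/\epsilon)\rceil$, which is at most $2$ if $\epsilon\le 1/s$.}
\label{tab}
\begin{tabular}{lll}
\toprule
 & Ciphertext & Sanitized ciphertext\\
\midrule
Li and Chow~\cite{LC} & $\approx 2|E|(L+\log(2|E|/\epsilon))$ & $\approx 2|E|(L+\log(2|E|/\epsilon))$\\
Corollary~\ref{cor:params}(a) & $L+2\log s+\log(1/\epsilon)+2$ & $L+\log(L+\log s)+2\log(1/\epsilon)+10$ (non-explicit)\\
Corollary~\ref{cor:params}(b) & $L+\log s+\log(1/\epsilon)+3$ & $O(\ell(L+\log(s/\epsilon)))$\\
Lower bound & $L+\log s+\log(1/\epsilon)-4$ & $L+\log L+2\log(1/\epsilon)-11$\\
\bottomrule
\end{tabular}
\end{table}

\head{Related Works.}
Compact ACE schemes are known under computational assumptions~\cite{DHO,FGKO,KW,WC}. To our knowledge, \cite{LC} is the only earlier unconditionally secure construction, and we know of no earlier lower bounds specific to its model.

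Several ingredients come from elsewhere. The single-pair scheme of~\cite{DHO} already uses a secret value whose absence makes sanitization randomize the message. There the sanitizer knows the value, and the sender hides it by public-key encryption. Hofheinz and Unruh~\cite{HU} protect key-dependent messages by hashing a long key, and the mask in Section~\ref{sec:pair} is a blockwise version of that idea. Withholding an extractor seed is also used in leakage-resilient secret sharing~\cite{SV}. Our uses of random polynomials follow Wegman and Carter~\cite{WegC} and Shamir~\cite{Shamir}. Lemma~\ref{lem:ext} collects known facts on extractors~\cite{NZ,DORS,Vadhan}. Our bound on sanitized ciphertexts is in the spirit of the seed-length bound of Radhakrishnan and Ta-Shma~\cite{RT}, and our bound on user keys adapts classical arguments~\cite{Shannon,Blundo}.

\head{Notations.}
Logarithms are binary, $[n]=\{1,\ldots,n\}$, and $+$ on bit strings is exclusive-or. All random variables take finitely many values. With $\mathrm{SD}$ denoting total variation distance, define, for $X$ with alphabet $\mathcal{X}$,
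\[
\D(X\mid Y)=\mathrm{SD}\big(p_{X,Y},\,\Unif(\mathcal{X})\times p_Y\big),\qquad
\Gamma(X\mid Y)=\sum_y\max_x p_{X,Y}(x,y).
\]
The distance $\D(X\mid Y)$ does not increase when $Y$ is replaced by a function of $Y$, and it is unchanged when a function of $Y$ is added to $X$. The triangle inequality gives
\begin{equation}\label{eq:chain}
\D(X_1,\ldots,X_k\mid Y)\le\sum_{i=1}^k\D(X_i\mid Y,X_1,\ldots,X_{i-1}).
\end{equation}
The guessing probability $\Gamma(X\mid Y)$ grows by a factor of at most $2^j$ when $j$ bits are deleted from $X$ or appended to $Y$.

\section{Problem Setting}

We recall the model of~\cite{LC}. A policy is a nonempty set $E$ of directed edges on $[n]$, without loops. A \emph{sender} is a party with an outgoing edge. The message space is $\bits{L}$ with $L\ge1$. A scheme has a ciphertext space $\C$, a sanitized ciphertext space $\C'$, and four algorithms, each of which may use fresh randomness.
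\begin{itemize}
\item \textbf{Key generation} outputs a sanitizer key $K_0$ and user keys $K_1,\ldots,K_n$. We write $K_A=(K_i)_{i\in A}$.
\item \textbf{Encryption} of a message $M$, independent of the keys, along $(a,b)\in E$ gives $C\leftarrow\Enc(a,b,K_a,M)\in\C$.
\item \textbf{Sanitization} gives $C'\leftarrow\San(K_0,C)\in\C'$.
\item \textbf{Decryption} gives $\hat M\leftarrow\Dec(a,b,K_b,C')$. As in~\cite{LC}, the receiver is told the identity $a$.
\end{itemize}
The scheme has \emph{distance parameter} $\epsilon$ if it meets the next three definitions.

\medskip
\begin{defn}[Correctness]
For every edge and every message, $\hat M=M$ with probability one.
\end{defn}

\medskip
\begin{defn}[Perfect no-read rule]
For every $(a,b)\in E$ and every message $m$, the ciphertext $\Enc(a,b,K_a,m)$ is uniform on $\C$ and independent of $(K_0,K_{[n]\setminus\{a,b\}})$.
\end{defn}

\medskip
\begin{defn}[No-write rule]
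Let $A,B\subseteq[n]$ be any sets with no edge from $A$ to $B$. They may overlap or be empty. For every attack $\tilde C\leftarrow\mathsf{Att}(K_A)\in\C$,
\[
\D\big(\San(K_0,\tilde C)\mid K_B\big)\le\epsilon.
\]
\end{defn}

By convexity, it is enough to check deterministic attacks. Since correctness is perfect, we may also fix the coins of $\Dec$ and take it to be deterministic.

\section{Our Token Scheme for A User Pair}\label{sec:pair}

We begin with $n=2$ and $E=\{(1,2)\}$, and with an attempt that fails. Give the sanitizer a pairwise independent function $F$. Give party~1 a random token $\alpha$ and a pad $u$, and give party~2 the value $u+F(\alpha)$. Party~1 sends $(\alpha,m+u)$, and the sanitizer maps $(\tau,x)$ to $x+F(\tau)$. A leaker who does not know $\alpha$ almost always produces noise. However, a leaker with both user keys knows $F(\alpha)$ and can make the broadcast equal any chosen string.

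To repair this, we arrange that $u+F(\alpha)=G(W,R)$, where party~2 holds $W$ and the sanitizer holds a short seed $R$. The function $G$ must hide even a string that was chosen with full knowledge of $W$.

\medskip
\begin{defn}[Mask]\label{def:mask}
A function $G:\bits{N}\times\bits{\rho}\to\bits{L}$ is a \emph{$(\Delta,\delta)$-mask} if the following hold.
\begin{enumerate}
\item For every fixed $r$, the value $G(W,r)$ is uniform when $W$ is uniform.
\item If $(W,X,Y)$ satisfies $X\in\bits{L}$ and $\Gamma(W\mid Y)\le2^{\Delta-N}$, and $R$ is uniform and independent of $(W,X,Y)$, then $\D(X+G(W,R)\mid R,Y)\le\delta$.
\end{enumerate}
\end{defn}
\medskip

We build masks from strong extractors. Call $\Ext:\bits{\nu}\times\bits{\sigma}\to\bits{L'}$ a \emph{$(g,\eta)$-extractor} if $\D(\Ext(W,R)\mid R)\le\eta$ whenever $\max_w p_W(w)\le2^{g-\nu}$ and $R$ is an independent uniform seed. The next lemma is standard; we prove it to fix the constants.

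\medskip
\begin{lem}\label{lem:ext}
Let $g\ge1$ be an integer and $0<\eta<1$.
\begin{enumerate}
\item[(a)] A $(g,\eta)$-extractor exists if $2^\sigma\ge(g+1)/\eta^2$ and $\nu-g\ge L'+2\log(1/\eta)$.
\item[(b)] Every $(g,\eta)$-extractor satisfies $\D(\Ext(W,R)\mid R,Y)\le5\eta$ whenever $\Gamma(W\mid Y)\le2^{g-\nu}$ and $R$ is uniform and independent of $(W,Y)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) By convexity, it suffices to treat $W$ uniform on a set of size $Q=2^{\nu-g}$. There are at most $(e2^g)^Q$ such sets, and there are $2^{2^{\sigma+L'}}$ tests on the pair $(R,\Ext(W,R))$. For a uniformly random function $\Ext$, Hoeffding's inequality shows that a given test has advantage above $\eta$ on a given set with probability at most $\exp(-2\eta^2Q2^\sigma)$. The hypotheses give $Q(1+g\ln2)+2^{\sigma+L'}\ln2<2\eta^2Q2^\sigma$, so the union bound is below one.

(b) For a source with distribution $p$, let $\mathrm{err}(p)=\D(\Ext(W,R)\mid R)$ and $\kappa=2^{\nu-g}\max_wp(w)$. If $\kappa\le1$, then $\mathrm{err}(p)\le\eta$. Otherwise put $\theta=1/(2\kappa)$ and $p'=\theta p+(1-\theta)\Unif$. Since $g\ge1$, we have $\max_wp'(w)\le2^{g-\nu}$. The triangle inequality gives $\theta\,\mathrm{err}(p)\le\mathrm{err}(p')+(1-\theta)\mathrm{err}(\Unif)\le2\eta$. Thus $\mathrm{err}(p)\le(1+4\kappa)\eta$ in both cases. Apply this to each $p_{W|Y=y}$ and average, noting that the mean of $\kappa$ is at most one.
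\end{IEEEproof}

\medskip
\begin{lem}\label{lem:mask}
For all integers $\Delta\ge1$ and $k\in[L]$, and all $0<\delta<1$, there is a $(\Delta,\delta)$-mask with
\[
N=L+2\lceil L/k\rceil+\Delta+\lceil2\log(5k/\delta)\rceil,\qquad
\rho=k\big\lceil\log(L+\Delta+1)+2\log(5k/\delta)\big\rceil.
\]
There is also a polynomial-time one with $N=L+3\lceil L/k\rceil+\Delta+O(\log\frac{L+\Delta}{\delta})$ and $\rho=O(k\log\frac{L+\Delta}{\delta})$.
\end{lem}

\begin{IEEEproof}
Put $\eta=\delta/(5k)$ and write $L=L_1+\cdots+L_k$ with $1\le L_i\le\lceil L/k\rceil$. Split $L$-bit strings into blocks of these lengths. Split the key as $W=(W^{(0)},W^{(1)},\ldots,W^{(k)})$, where $W^{(0)}$ has $N-L$ bits, and split $R$ into $k$ equal parts. The prefix $W^{(<i)}=(W^{(0)},\ldots,W^{(i-1)})$ has $\nu_i=N-L+L_1+\cdots+L_{i-1}$ bits. Let $g_i=\Delta+L_1+\cdots+L_i$. Then $g_i\le L+\Delta$ and
\[
\nu_i-g_i=N-L-\Delta-L_i\ge L_i+2\log(1/\eta).
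\]
Lemma~\ref{lem:ext}(a) therefore gives a $(g_i,\eta)$-extractor $\Ext_i$ from $\nu_i$ bits to $L_i$ bits with seed length $\rho/k$. Define block $i$ of $G(W,R)$ to be
\[
W^{(i)}+\Ext_i(W^{(<i)},R^{(i)}).
\]
For fixed $R$ and $W^{(0)}$, this is a triangular bijection of $(W^{(1)},\ldots,W^{(k)})$, which proves the first property.

For the second, let $V=X+G(W,R)$ and
\[
S_i=\big(Y,\,R^{(<i)},\,V^{(<i)},\,X^{(i)}+W^{(i)}\big).
\]
Deleting the later blocks of $W$ gives $\Gamma(W^{(<i)}\mid Y)\le2^{\Delta-\nu_i}$. Conditioning on the independent seeds $R^{(<i)}$ does not change this quantity. The other two entries of $S_i$ have $L_1+\cdots+L_i$ bits in total, so $\Gamma(W^{(<i)}\mid S_i)\le2^{g_i-\nu_i}$. The seed $R^{(i)}$ is independent of $(W,S_i)$, and $V^{(i)}$ is the output of $\Ext_i$ plus an entry of $S_i$. By Lemma~\ref{lem:ext}(b), $\D(V^{(i)}\mid R^{(i)},S_i)\le5\eta$. The later seeds are independent of all these variables, so $\D(V^{(i)}\mid R,Y,V^{(<i)})\le5\eta$. Now apply~\eqref{eq:chain}.

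For the last claim, we use the strong extractors of Guruswami, Umans, and Vadhan~\cite{GUV}. For an absolute constant $c$, they give a polynomial-time $(g,\eta)$-extractor with $\sigma\le c\log(\nu/\eta)$ whenever $\nu-g\ge2L'+c\log(\nu/\eta)$. The larger value of $N$ meets this condition for every $i$, and the proof is otherwise the same.
\end{IEEEproof}

\head{Token Scheme.}
Fix a token length $\lambda\ge1$ and a mask $G$. Let $\F$ be the field of order $2^w$, where $w=\max\{L,\lambda\}$. Regard $\bits{\lambda}$ as a subset of $\F$, and fix an $\F_2$-linear surjection $\phi:\F\to\bits{L}$.
\begin{itemize}
\item \textbf{Key generation:} Choose independently and uniformly $\alpha\in\bits{\lambda}$, $W\in\bits{N}$, $R\in\bits{\rho}$, and a polynomial $f$ over $\F$ of degree at most one. Let $F=\phi\circ f$ and $u=F(\alpha)+G(W,R)$. Set $K_0=(f,R)$, $K_1=(\alpha,u)$, and $K_2=W$.
\item \textbf{Encryption:} The ciphertext of $m$ is $(\alpha,m+u)\in\C=\bits{\lambda}\times\bits{L}$.
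\item \textbf{Sanitization:} The input $(\tau,x)$ becomes $(R,x+F(\tau))\in\C'=\bits{\rho}\times\bits{L}$.
\item \textbf{Decryption:} From $(r,y)$, party~2 computes $y+G(W,r)$.
\end{itemize}

\head{Efficiency.}
The three keys have $2w+\rho$, $L+\lambda$, and $N$ bits. Encryption is one exclusive-or, and sanitization needs one field multiplication. Only key generation and decryption evaluate $G$.

\head{Security.}
The proof rests on the fact that the two user keys together are independent of the seed.

\medskip
\begin{thm}\label{thm:pair}
If $G$ is a $(1,\delta)$-mask, the token scheme for $E=\{(1,2)\}$ has distance parameter $\epsilon=\max\{2^{-\lambda},\delta\}$.
\end{thm}

\begin{IEEEproof}
An honest broadcast is $(R,m+G(W,R))$, so decryption is correct. Given $K_0$, the token $\alpha$ is uniform. Given $(K_0,\alpha)$, the pad $u$ is uniform by the first property of a mask. This proves the no-read rule.

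Since $F(\alpha)$ is uniform given $(\alpha,W,R)$, the variables $\alpha,u,W,R$ are independent and uniform. Given all four, $F(\tau)$ is uniform for each $\tau\ne\alpha$. Let the leaker send $(\tau,X)$, and put $Y=X+F(\tau)$. As $R$ is uniform and independent of $K_B$, it suffices to bound $\D(Y\mid R,K_B)$.

If $1\notin A$, then $\tau$ is a function of $W$. Hence $\D(Y\mid R,\alpha,u,W)\le\Prob(\tau=\alpha)=2^{-\lambda}$.

If $1\in A$, then $2\notin B$, so $K_B$ is a function of $(\alpha,u)$. Let $T$ be the indicator of $\tau=\alpha$. Then $\Gamma(W\mid\alpha,u,T)\le2^{1-N}$, so $V=X+u+G(W,R)$ satisfies $\D(V\mid R,\alpha,u,T)\le\delta$. The output $Y$ equals $V$ when $T=1$ and is a fresh uniform string when $T=0$. Thus $Y$ obeys the same bound.
\end{IEEEproof}

\section{Our Single-Slot Scheme for General Access Policies}\label{sec:general}

All edges will now share one sanitizer function and one seed. Partition $E$ into nonempty classes $E_1,\ldots,E_J$ such that the edges of each class have a common sender. One class per sender gives $J=s$, and one class per edge gives $J=|E|$. Choose $\lambda\ge1$ with $2^\lambda\ge J$, and an integer $\ell\ge1$, which will be the number of equal tokens that the scheme tolerates.

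Take $\F$ and $\phi$ as before, and fix distinct $\beta_1,\ldots,\beta_J\in\F$. Let $\mathcal{Y}=\bits{L}\times\F^{\ell-1}$, and define $\F_2$-linear maps $\pi_j:\mathcal{Y}\to\bits{L}$ by
\[
\pi_j(y_0,\ldots,y_{\ell-1})=y_0+\phi\Big(\sum_{i=1}^{\ell-1}y_i\beta_j^{\,i}\Big).
\]
A polynomial of degree less than $\ell$ can take arbitrary values at $\ell$ distinct points. Applying $\phi$ to these values shows that
\begin{equation}\label{eq:onto}
(\pi_j)_{j\in T}:\mathcal{Y}\to(\bits{L})^T\quad\text{is surjective whenever }|T|\le\ell.
\end{equation}
In the main case $\ell=1$, we have $\mathcal{Y}=\bits{L}$ and every $\pi_j$ is the identity.

\begin{itemize}
\item \textbf{Key generation:} Choose the following independently and uniformly: polynomials $f_0,\ldots,f_{\ell-1}$ over $\F$ of degree at most $J$; a seed $R\in\bits{\rho}$; for each class $j$, a token $\alpha_j\in\bits{\lambda}$ and a string $W_j\in\bits{N}$; and for each edge $e$ in a class with more than one edge, an offset $d_e\in\bits{L}$. Put $d_e=0$ for the other edges. Define
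\[
F(\tau)=\big(\phi(f_0(\tau)),f_1(\tau),\ldots,f_{\ell-1}(\tau)\big)\in\mathcal{Y},\qquad
u_j=\pi_j(F(\alpha_j))+G(W_j,R).
\]
The sanitizer receives the polynomials and $R$. For each $e=(a,b)\in E_j$, party $a$ receives $(\alpha_j,u_j+d_e)$ and party $b$ receives $(W_j,d_e)$.
\item \textbf{Encryption:} The ciphertext of $m$ along $e\in E_j$ is $(\alpha_j,m+u_j+d_e)\in\C=\bits{\lambda}\times\bits{L}$.
\item \textbf{Sanitization:} The input $(\tau,x)$ becomes $\big(R,F(\tau)+(x,0,\ldots,0)\big)\in\C'=\bits{\rho}\times\mathcal{Y}$.
\item \textbf{Decryption:} From $(r,y)$, the receiver of $e\in E_j$ computes $\pi_j(y)+G(W_j,r)+d_e$.
\end{itemize}
The values of $F$ at any $J+1$ or fewer distinct points are independent and uniform on $\mathcal{Y}$. The following is our main theorem.

\medskip
\begin{thm}\label{thm:general}
Let $G$ be a $(\Delta,\delta)$-mask, where $\Delta\ge\log(J+1)$ if $\ell=1$, and $\Delta\ge L+\log(J+1)$ if $\ell\ge2$. For every policy $E$, the scheme above is correct, satisfies the perfect no-read rule, and has distance parameter
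\[
\epsilon=\binom{J}{\ell+1}2^{-\lambda\ell}+J2^{-\lambda}+\ell\delta.
\]
\end{thm}

\begin{IEEEproof}
For an honest transmission along $e=(a,b)\in E_j$, we have $\pi_j(y)=\pi_j(F(\alpha_j))+m+u_j+d_e=m+G(W_j,R)+d_e$. Hence decryption is correct.

For the no-read rule, view the keys as functions of the independent choices made in key generation. Only $K_a$ involves $\alpha_j$ or $u_j$. If $|E_j|>1$, the keys other than $K_a,K_b$ involve neither $\alpha_j$ nor $d_e$, and these two choices make the ciphertext uniform given all the others. If $E_j=\{e\}$, those keys involve neither $\alpha_j$ nor $W_j$. The same conclusion then follows from the first property of a mask.

For the no-write rule, fix $A,B$ and a deterministic attack. Write $(\tau,X)$ for its output and $(R,Y)$ for the broadcast. Let $I$ be the set of classes whose sender is in $A$, and let $\alpha,u,d,W$ denote the full tuples. No member of $B$ is a receiver in a class of $I$. Therefore $K_B$ is a function of
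\[
Z=\big(\alpha,u,d,(W_j)_{j\notin I}\big),
\]
and it suffices to bound $\D(R,Y\mid Z)$. Also, $(\tau,X)$ is a function of $((\alpha_j)_{j\in I},u,d,W)$. For a set $T\subseteq[J]$ with $|T|\le\ell$, say that $Y$ is \emph{drawn from $T$} if, given $(\alpha,u,d,W,R)$, it is uniform on
\[
\{y\in\mathcal{Y}:\ \pi_j(y)=X+u_j+G(W_j,R)\text{ for all }j\in T\}.
\]
This set is nonempty by~\eqref{eq:onto}. We proceed in three steps, one for each term of $\epsilon$.

\emph{Step 1: Token collisions.}
Call $\alpha$ good if no $\ell+1$ of its entries are equal. This fails with probability at most $\binom{J}{\ell+1}2^{-\lambda\ell}$. Fix a good $\alpha$. The values of $F$ at the distinct tokens are independent and uniform, so by~\eqref{eq:onto} the tuple $(\pi_j(F(\alpha_j)))_{j\in[J]}$ is uniform. Thus $u$ is uniform and independent of $(d,W,R)$.

Now also fix $(u,d,W,R)$, which determines $(\tau,X)$. The function $F$ is conditioned only on the equations $\pi_j(F(\alpha_j))=u_j+G(W_j,R)$. Each equation concerns one evaluation point, and the tokens together with $\tau$ form at most $J+1$ points. Hence $F(\tau)$ is uniform subject to the equations with $\alpha_j=\tau$. In other words, $Y$ is drawn from $T=\{j:\alpha_j=\tau\}$.

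Define Experiment~1 as follows. Sample $\alpha,d,W,R$ as in key generation, sample $u$ uniformly and independently, and run the attack on the resulting user keys. Draw $Y$ from $T$ if $|T|\le\ell$, and from $\emptyset$ otherwise. Given any good $\alpha$, this agrees with the real experiment. Since $Z$ contains $\alpha$, the real value of $\D(R,Y\mid Z)$ exceeds its value in Experiment~1 by at most the probability that $\alpha$ is not good.

\emph{Step 2: Guessed tokens.}
Let $T^*=T\cap I$ if $|T\cap I|\le\ell$, and $T^*=\emptyset$ otherwise. Experiment~2 is Experiment~1 with $Y$ drawn from $T^*$. The two can be coupled to agree unless $\alpha_j=\tau$ for some $j\notin I$. In these experiments, each such $\alpha_j$ is uniform and independent of $\tau$. The law of $Z$ is the same in both, so $\D(R,Y\mid Z)$ changes by at most $J2^{-\lambda}$.

\emph{Step 3: The leaker's own tokens.}
Work in Experiment~2, and write $T^*=\{j_1<\cdots<j_h\}$. To deal with the random size $h$, introduce independent uniform strings $W_{J+1},\ldots,W_{J+\ell}\in\bits{N}$, put $u_{J+i}=0$, and set $j_i=J+i$ for $h<i\le\ell$. For $i\in[\ell]$, let
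\[
V_i=X+u_{j_i}+G(W_{j_i},R).
\]
Let $S_1=(Z,T^*)$, and let $S_i=(Z,T^*,X,W_{j_1},\ldots,W_{j_{i-1}})$ for $i\ge2$.

Given $Z=z$, the set $T^*$ has at most $J+1$ possible values, namely $\emptyset$ and one for each distinct token. Fix one such value $t$. It specifies distinct indices $j_1,\ldots,j_\ell$, whose strings are independent and uniform given $Z=z$. So, given $Z=z$, any event that prescribes $T^*=t$ and the values of $W_{j_1},\ldots,W_{j_i}$ has probability at most $2^{-iN}$. Summing over the values of $S_i$ gives
\[
\Gamma(W_{j_1}\mid S_1)\le(J+1)2^{-N},\qquad
\Gamma(W_{j_i}\mid S_i)\le(J+1)\,2^L\,2^{(i-1)N}\,2^{-iN}\quad(i\ge2).
\]
For every $i\in[\ell]$, the bound is at most $2^{\Delta-N}$. The seed $R$ is independent of $Z$ and all the strings $W_j$, which together determine $X$ and $T^*$. The second property of a mask therefore gives $\D(V_i\mid R,S_i)\le\delta$. Since $V_1,\ldots,V_{i-1}$ are functions of $(R,S_i)$, inequality~\eqref{eq:chain} yields
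\[
\D(V_1,\ldots,V_\ell\mid R,Z,T^*)\le\ell\delta.
\]
Finally, $Y$ is a uniform preimage of $(V_1,\ldots,V_h)$ under the linear surjection $(\pi_j)_{j\in T^*}$, and a uniform preimage of a uniform value is uniform. Hence $\D(Y\mid R,Z)\le\ell\delta$. As $R$ is uniform and independent of $Z$, this equals $\D(R,Y\mid Z)$. Adding the three steps proves the theorem.
\end{IEEEproof}

\head{Efficiency.}
The ciphertext has $L+\lambda$ bits, the sanitized ciphertext has $L+(\ell-1)w+\rho$ bits, and $K_0$ has $\ell(J+1)w+\rho$ bits. A user stores at most $L+\lambda$ bits per outgoing edge and $N+L$ bits per incoming edge. The latter drops to $N$ if the edge is alone in its class. We write $\deg^+$ and $\deg^-$ for out-degree and in-degree.

\medskip
\begin{cor}\label{cor:params}
For every policy with $s$ senders and every $0<\epsilon\le1/2$, each of the following is achievable with distance parameter $\epsilon$.
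\begin{enumerate}
\item[(a)] $\log|\C|\le L+2\log s+\log(1/\epsilon)+2$ and $\log|\C'|\le L+\log(L+\log s)+2\log(1/\epsilon)+10$.
\item[(b)] $\log|\C|\le L+\log(s/\epsilon)+3$ and $\log|\C'|=O(\ell(L+\log(s/\epsilon)))$, where $\ell=1+\lceil\log s/\log(1/\epsilon)\rceil$.
\item[(c)] For fixed $E$, as $L\to\infty$ with $\log(1/\epsilon)=o(L)$, both ciphertexts have $L+o(L)$ bits. Up to $o(L)$, the lengths of $K_0$ and of each $K_v$ are at most, at our choice,
\[
(s+1)L\ \text{ and }\ (\deg^+(v)+2\deg^-(v))L,\qquad\text{or}\qquad
(|E|+1)L\ \text{ and }\ (\deg^+(v)+\deg^-(v))L.
\]
\end{enumerate}
All of this holds with polynomial-time algorithms, except that the sanitized length in (a) becomes $L+O(\log((L+\log s)/\epsilon))$.
\end{cor}

\begin{IEEEproof}
Use Theorem~\ref{thm:general} with the smallest permitted integer $\Delta$ and a mask from Lemma~\ref{lem:mask}.

(a) Take $J=s$, $\ell=k=1$, $\delta=\epsilon/2$, and $\lambda=\lceil\log(2s^2/\epsilon)\rceil$. The distance parameter is at most $s^22^{-\lambda}+\delta\le\epsilon$. Since $\Delta\le\log s+1$, we have $L+\Delta+1\le3(L+\log s)$, so $\rho\le\log(300(L+\log s)/\epsilon^2)+1$.

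(b) Take $J=s$, $k=1$, $\delta=\epsilon/(2\ell)$, and $\lambda=\lceil\log(4s/\epsilon)\rceil$. Since $s\epsilon^{\ell-1}\le1$, the three terms in Theorem~\ref{thm:general} are at most $s(\epsilon/4)^\ell\le\epsilon/4$, $\epsilon/4$, and $\epsilon/2$.

(c) Take $J=s$ or $J=|E|$, with $\ell=1$, $\delta=\epsilon/2$, and $\lambda=\lceil\log(2J^2/\epsilon)\rceil$. For $k=\lceil\sqrt{L/\log(L/\epsilon)}\,\rceil$, both $N-L$ and $\rho$ are $O(\sqrt{L\log(L/\epsilon)})=o(L)$.

The last claim follows by using the polynomial-time mask with the same $\Delta,\delta,k$.
\end{IEEEproof}

\section{Lower Bounds for Arbitrary Schemes}\label{sec:lower}

The bounds in this section allow randomized encryption and sanitization, and assume no algebraic structure.

\head{Ciphertexts.}
The two lengths are limited by different attacks. If $\C$ is small, an outsider can hit a valid ciphertext. If $\C'$ is small, a sender and its receiver can bias the broadcast through their choice of message.

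\medskip
\begin{thm}\label{thm:lowerC}
Every scheme for a policy with $s$ senders and distance parameter $0<\epsilon<1/20$ satisfies
\[
|\C|\ge\frac{s\,2^L}{16\,\epsilon}\qquad\text{and}\qquad|\C'|\ge\frac{L\,2^L}{1600\,\epsilon^2}.
\]
\end{thm}

\begin{IEEEproof}
Let $\mu=2^L$. For an edge $(a,b)$ and a value of $K_b$, the \emph{decoding sets} $\mathcal{D}_m=\{y\in\C':\Dec(a,b,K_b,y)=m\}$ are disjoint, and they are nonempty by correctness.

\emph{First bound.}
Given a value of $K_{[n]}$, call $c\in\C$ \emph{exposed} if the conditional law of $\San(K_0,c)$ is supported on at most half of $\C'$. That law is then at distance at least $1/2$ from uniform. The no-write rule with $A=\emptyset$, $B=[n]$, and the constant attack $c$ shows that $c$ is exposed with probability at most $2\epsilon$. The expected number of exposed ciphertexts is thus at most $2\epsilon|\C|$.

Choose one edge $(a,b_a)$ for each sender $a$. The pairs $\{a,a'\}$ with $b_a=a'$ and $b_{a'}=a$ are disjoint. Discard one member of each, leaving $t_0\ge s/2$ senders, and take any $t\in[t_0]$ of those that remain. For each of them and each message $m$, sample $C_{a,m}\leftarrow\Enc(a,b_a,K_a,m)$ with independent coins. We make three observations.
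\begin{itemize}
\item For fixed $a$, the $\mu$ ciphertexts $C_{a,m}$ are distinct, by correctness.
\item At least $\mu-1$ of them are exposed. Indeed, $C_{a,m}$ is independent of $K_0$ given $K_{[n]}$, so each of its possible values is sanitized into $\mathcal{D}_m$ with conditional probability one. At most one decoding set has more than $|\C'|/2$ elements.
\item For $a\ne a'$, we have $\Prob(C_{a,m}=C_{a',m'})=1/|\C|$. Indeed, we may assume $b_a\ne a'$ by symmetry. The no-read rule then makes $C_{a,m}$ uniform and independent of $K_{a'}$, and hence of $C_{a',m'}$.
\end{itemize}
The number of distinct exposed ciphertexts is at least $t(\mu-1)$ minus the number of colliding pairs. Taking expectations,
\[
2\epsilon|\C|\ge\frac{t\mu}{2}-\binom t2\frac{\mu^2}{|\C|}.
\]
With $\gamma=\mu/|\C|$, this reads $4\epsilon\ge t\gamma(1-(t-1)\gamma)$. Let $t\in[t_0]$ be the largest integer with $(t-1)\gamma\le1/2$. Then $t\gamma\le8\epsilon<1/2$, so maximality forces $t=t_0$. Hence $\gamma\le16\epsilon/s$.

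\emph{Second bound.}
Fix an edge $(a,b)$, and take $A=\{a,b\}$ and $B=\emptyset$. Let $P_m$ be the conditional law, given $K_A$, of a sanitized encryption of $m$. It is supported on $\mathcal{D}_m$. For a function $\chi:\C'\to\{-1,1\}$, let the leaker encrypt a message maximizing $\sum_yP_m(y)\chi(y)$. The no-write rule gives
\[
\Exp_{K_A}\max_m\sum_yP_m(y)\chi(y)\le\frac1{|\C'|}\sum_y\chi(y)+2\epsilon.
\]
Average over a uniformly random $\chi$, and fix a value of $K_A$ for which $\Exp_\chi\max_m\sum_yP_m(y)\chi(y)\le2\epsilon$.

Let $h=\lfloor2|\C'|/\mu\rfloor$. The number $\mu'$ of messages with $|\mathcal{D}_m|\le h$ exceeds $\mu/2$, so $\lfloor\log\mu'\rfloor\ge\max\{1,L-1\}\ge L/2$. Restrict the maximum to these messages. Their decoding sets are disjoint, so
\[
2\epsilon\ge\Exp\max_{m\in[\mu']}\sum_{i=1}^hp_{m,i}\chi_{m,i}\ge\frac1h\,\Exp\max_{m\in[\mu']}\sum_{i=1}^h\chi_{m,i},
\]
where the $\chi_{m,i}$ are independent uniform signs and $p_m$ is $P_m$ padded with zeros. The second inequality holds because the middle expression is convex in each $p_m$ and invariant under permuting its entries.

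Let $j=\min\{h,\lfloor\log\mu'\rfloor\}$ and $g=\lfloor h/j\rfloor\ge h/(2j)$. Split each inner sum into $j$ blocks of $g$ signs. By Jensen's inequality, dropping the leftover signs cannot increase the expected maximum. A block sum $S$ has $\Exp S^2=g$ and $\Exp S^4\le3g^2$, so $\Exp|S|\ge\sqrt{g/3}$ by H\"older's inequality. Moreover, $S$ has the law of $|S|$ times an independent uniform sign. Applying Jensen's inequality to the absolute values gives
\[
2\epsilon\ge\frac{\sqrt{g/3}}{h}\,\Exp\max_{m\in[\mu']}\sum_{i=1}^j\chi'_{m,i}
\]
for independent uniform signs $\chi'_{m,i}$. Since $\mu'\ge2^j$, this maximum equals $j$ with probability at least $1-1/e$, and it is never below $-j$. Its mean is therefore at least $(1-2/e)j\ge j/4$. Thus $2\epsilon\ge\frac1{10}\sqrt{j/h}$, that is, $j\le400\epsilon^2h<h$. It follows that $j=\lfloor\log\mu'\rfloor\ge L/2$, and so $2|\C'|/\mu\ge h\ge L/(800\epsilon^2)$.
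\end{IEEEproof}

\medskip
For $\epsilon<1/20$, the ciphertext in Corollary~\ref{cor:params}(b) is therefore within $7$ bits of optimal. The sanitized ciphertext in Corollary~\ref{cor:params}(a) is within $22$ bits of optimal if also $s\le2^L$.

\head{Keys.}
For a sequence of edges $(a_1,b_1),\ldots,(a_t,b_t)$, let $B_0=\emptyset$ and $B_i=B_{i-1}\cup\{a_i,b_i\}$. Call the sequence \emph{fresh} if each $i$ satisfies at least one of the following:
\begin{enumerate}
\item[(i)] neither $a_i$ nor $b_i$ lies in $B_{i-1}$;
\item[(ii)] the policy has no edge from $a_i$ to $B_{i-1}$.
\end{enumerate}
Vertex-disjoint edges form a fresh sequence. So do the edges $(1,2),(2,3),\ldots,(n-1,n)$ in the Bell--LaPadula policy $E=\{(i,j):i<j\}$.

\medskip
\begin{thm}\label{thm:lowerK}
Consider any scheme with distance parameter $\epsilon$. If party $v$ is joined by an edge, in either direction, to $g$ distinct parties, then $H(K_v)\ge gL$. If the policy has a fresh sequence of $t\ge1$ edges, then
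\[
H(K_0)\ge(t+1)(L-\xi),\qquad\text{where }\xi=\epsilon\log|\C'|+1.
\]
\end{thm}

\begin{IEEEproof}
Whenever an edge $(a,b)$ is under discussion, $M$ denotes a uniform message, $C$ its encryption along that edge, and $C'$ the sanitization of $C$.

Let $v_1,\ldots,v_g$ be the neighbors of $v$. Fix $i$, let $(a,b)$ be an edge between $v$ and $v_i$, and put $Z=(K_0,K_{v_1},\ldots,K_{v_{i-1}})$. By the no-read rule, $M$ is independent of $(C,Z)$. By correctness, $(C,Z,K_b)$ determines $M$. Since $(M,C)$ is generated from $K_a$ and fresh randomness,
\[
L=I(M;K_b\mid C,Z)\le I(M,C;K_b\mid Z)\le I(K_a;K_b\mid Z)=I(K_v;K_{v_i}\mid Z).
\]
Summing over $i$ gives $gL\le I(K_v;K_{v_1},\ldots,K_{v_g}\mid K_0)\le H(K_v)$.

For the sanitizer key, we use two facts. Correctness gives
\begin{equation}\label{eq:carry}
I(C';K_b,M)\ge I(C';M\mid K_b)=L.
\end{equation}
Also, for any $Y\in\C'$ and any $Z$,
\begin{equation}\label{eq:fano}
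\D(Y\mid Z)\le\epsilon\quad\Longrightarrow\quad I(Y;Z)\le\xi.
\end{equation}
To see this, couple $Y$ with a uniform $\bar Y$ independent of $Z$ so that $\Prob(Y\ne\bar Y)\le\epsilon$. Fano's inequality gives $H(Y\mid Z)\ge H(\bar Y\mid Z)-H(\bar Y\mid Y)\ge\log|\C'|-\xi$.

Consider the $i$-th edge $(a,b)$ of the fresh sequence. Let $B=B_{i-1}$ in case (i), and $B=B_{i-1}\cup\{a\}$ otherwise. We claim that $\D(C'\mid C,K_B)\le\epsilon$. In case (i), the no-read rule makes $C$ independent of $(K_0,K_B)$, so we apply the no-write rule with $A=\emptyset$ to each value of $C$. In case (ii), we fix $M$ and the coins of encryption, and apply the no-write rule with $A=\{a\}$. The ciphertext is then a function of $K_B$, and the claim follows by averaging. Now
\begin{align*}
I(K_0;K_{B_i}\mid K_{B_{i-1}})
&\ge I(K_0;K_{B_i}\mid K_B)
=I(K_0;K_{B_i},M,C\mid K_B)\\
&\ge I(K_0;K_{B_i},M\mid K_B,C)
\ge I(C';K_{B_i},M\mid K_B,C)\\
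&=I(C';K_{B_i},M,C)-I(C';K_B,C)\ \ge\ L-\xi.
\end{align*}
The first line uses $B_{i-1}\subseteq B\subseteq B_i$ and the fact that $(M,C)$ is generated from $K_a$. The second uses that $C'$ is generated from $(K_0,C)$. The third uses \eqref{eq:carry}, \eqref{eq:fano}, and the claim. Summing over $i$ gives $I(K_0;K_{[n]})\ge t(L-\xi)$.

It remains to show that $H(K_0\mid K_{[n]})\ge L-\xi$. Let $\tilde C$ be uniform on $\C$ and independent of all keys, and let $\tilde C'$ be its sanitization. By the no-read rule, $(K_0,\tilde C,\tilde C')$ has the same law as $(K_0,C,C')$. Data processing and~\eqref{eq:carry} then give $I(\tilde C';K_0,\tilde C)\ge I(C';K_b,M)\ge L$. The no-write rule with $A=\emptyset$ and $B=[n]$, applied to each value of $\tilde C$, gives $I(\tilde C';K_{[n]},\tilde C)\le\xi$ by~\eqref{eq:fano}. Hence
\[
H(K_0\mid K_{[n]})\ge I(\tilde C';K_0\mid K_{[n]},\tilde C)\ge I(\tilde C';K_0,\tilde C)-I(\tilde C';K_{[n]},\tilde C)\ge L-\xi,
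\]
which completes the proof.
\end{IEEEproof}

\medskip
Fix a policy. Call a tuple of finite rates, one for each key and each of the two ciphertexts, \emph{achievable} if some sequence of schemes with $L\to\infty$ and $\epsilon\to0$ has each length at most the corresponding rate times $L$, plus $o(L)$.

\medskip
\begin{cor}\label{cor:rates}
\begin{enumerate}
\item[(a)] For $n=2$ and $E=\{(1,2)\}$, a tuple is achievable if and only if the rate of $K_0$ is at least $2$ and the rates of $K_1,K_2,C,C'$ are at least $1$.
\item[(b)] If $E$ contains no two opposite edges, the least achievable rate of $K_v$ is $\deg^+(v)+\deg^-(v)$. These rates are attained for all $v$ at once.
\item[(c)] For the Bell--LaPadula policy on $n$ parties, the least achievable rate of $K_0$ is $n$.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
Achievability is Corollary~\ref{cor:params}(c) with $\epsilon=1/L$. Necessity follows from Theorems~\ref{thm:lowerC} and~\ref{thm:lowerK}, because a finite rate for $C'$ and $\epsilon\to0$ imply $\xi=o(L)$. We use $t=s=1$ in (a) and $t=s=n-1$ in (c).
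\end{IEEEproof}

\section{Concluding Remarks}

For a single transmission, unconditionally secure ACE needs only logarithmically more communication than the one-time pad, whatever the policy. This answers the question of Li and Chow on ciphertext length. Corollary~\ref{cor:rates} answers their question on key length for a user pair.

Three gaps remain in these bounds. We do not know whether one scheme can bring both ciphertexts within an additive constant of their optima, since Corollary~\ref{cor:params}(a) spends $\log s$ extra bits before sanitization. When $s>2^L$, our bounds on the sanitized length differ by $\log(1+(\log s)/L)+O(1)$. For general policies, the optimal sanitizer key rate and its trade-off with the user key rates are undetermined. We have also not studied how cheaply the keys can be extended to many transmissions.

\end{document}
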